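# When Does Uncertainty Turn into Non-Linearity? Hub Routing for Interchangeable Terminals

Claude

*Autonomous unpublished manuscript*

In the *virtual private network* problem (VPN), uncertain traffic can be traded for a concave objective function by routing everything through a hub. We ask for which other kinds of uncertainty this works. Networks are undirected and routes are fixed in advance. The terminals are divided into $q$ *roles*, and the set of possible traffic matrices is invariant under permuting the terminals of each role.

Suppose first that the possible matrices are the relabelings of one arbitrary matrix, the *pattern*. Without seeing the pattern, we compute in polynomial time a routing with one hub per role. For linear costs it is within a (large) absolute constant of the best multipath routing, for every pattern and every $q$. For concave costs it is within $O(q^2)$, and some hub routing is within an absolute constant.

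For fixed $q$ and every invariant compact convex set $\mathcal U$, we then determine the worst-case ratio between the best hub routing and the best multipath routing. It is $\Theta(\kappa(\mathcal U))$, where $\kappa(\mathcal U)$ measures how far $\mathcal U$ is from containing a matrix that is worst for groups of terminals of all sizes at once. For example, the ratio is constant for hoses with uniform pair caps and a total budget, and it is $\Theta(\sqrt{\log n})$ for a Euclidean ball on $n$ terminals.

*Key words:* approximation algorithms; robust network design; virtual private network; buy-at-bulk; rent-or-buy.

## 1. Introduction.

In robust network design, routes must be fixed and capacity reserved before the traffic is known. The designer is given only a set $\mathcal U$ of possible traffic matrices [3]. The best understood example is the *hose model* [5, 7], which bounds the total traffic of each sender and each receiver.

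Grandoni, Rothvoß and Sanità [15] used Kőnig's theorem to show that hose traffic can be sent through one hub at a loss of a factor 2. What remains is a single-sink buy-at-bulk problem, with known demands and concave costs. This gives a constant approximation, which is unlikely to exist for general $\mathcal U$ [19].

Which feature of the hose model makes the reduction possible? Once the terminals are split into unit copies, all senders are interchangeable, and so are all receivers. Moreover, the only matrices that matter are the relabelings of a single one, a maximum matching. This suggests two questions.

*Can the matching be replaced by an arbitrary matrix?* Think of a distributed application with a known communication pattern. Its tasks are of several kinds, and a scheduler decides later which machine of the right kind runs each task. The network has to support every placement.

*Is interchangeability alone enough?* If it is not, we would like to know which symmetric sets $\mathcal U$ admit the reduction.

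### 1.1 Our Results.

We answer both questions. Formal definitions are in Section 2. A *hub routing* has one hub for each of the $q$ roles, a tree joining each role to its hub, and a path between any two hubs. Our benchmark $OPT$ is the cost of the best fixed *multipath* routing, so all upper bounds also hold against the best single-path routing.

**1.1.1 Pattern Virtual Private Network.** The answer to the first question is yes. A deterministic polynomial-time algorithm, given only the network and the roles, finds a hub routing whose linear cost is $O(OPT)$ for all patterns simultaneously (Theorem 4.1). The constant does not depend on $q$. For $q=1$ the routing is a tree.

For concave costs, some hub routing always costs $O(OPT)$, and the computed one costs $O(q^2)\cdot OPT$ (Theorems 4.2 and 4.3). Some dependence on $q$ is to be expected from an efficient algorithm. When all roles are singletons, the problem is multi-commodity buy-at-bulk. That problem has no constant approximation unless $\mathbf{NP}\subseteq\mathbf{ZPTIME}(n^{\mathrm{polylog}\,n})$ [2].

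Our constant for linear costs is $3.3\cdot10^6$, and we have not optimized it. We do not improve the known ratios for the hose model itself.

**1.1.2 Anonymous Virtual Private Network.** The answer to the second question is no, and for fixed $q$ there is only one obstruction. For a given role and each $m$, consider the largest total traffic that $m$ of its terminals can have. The *peak ratio* $\kappa(\mathcal U)$ is the least factor such that, for each role, a single matrix of $\mathcal U$ attains all these maxima up to that factor.

For fixed $q$ and *every* invariant compact convex set $\mathcal U$, the worst-case ratio between the best hub routing and $OPT$ is $\Theta(\kappa(\mathcal U))$ (Theorem 5.1). The same algorithm attains the upper bound for all concave costs. The lower bound already holds with linear costs on a series-parallel graph.

We also give a set with two roles and $n$ terminals for which hubs and trees lose a factor $\Omega(\log n)$ even against single-path routings (Corollary 5.3).

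**1.1.3 Rent-or-Buy with Shared Rent.** For a general pattern, the capacity of an edge is the value of a quadratic assignment problem, so Kőnig's theorem does not apply. We bound it from below by a weighted matching problem and take the dual. This gives a fractional rent-or-buy solution for every scale of demand.

These solutions all use the same rented capacity, so rounding them separately would pay for it once per scale. Theorem 3.1 shows that a constant number of payments suffices.

**Table 1.** Main results. The *hub gap* is the supremum, over networks and concave costs, of the cost of the best hub routing divided by $OPT$.

| Uncertainty set | Hub gap | Approximation ratio |
|---|---|---|
| one pattern, any $q$ | $O(1)$ | $O(1)$ linear, $O(q^2)$ concave |
| any invariant set, fixed $q$ | $\Theta(\kappa(\mathcal U))$ | $O(\kappa(\mathcal U))$ |
| hose with uniform caps and a budget | $O(1)$ | $O(1)$ |
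| Euclidean ball, $n$ senders and receivers | $\Theta(\sqrt{\log n})$ | $O(\sqrt{\log n})$ |

### 1.2 Related Work.

**1.2.1 Robust Network Design.** The closest work is [15], from which we take the plan of dualizing the capacity of each edge and then passing to a single-sink problem. For symmetric hoses, a tree is an optimal single-path solution [14], also with concave costs [8]. Olver and Shepherd [19] obtain a constant approximation, using a hierarchy of hubs, when $\mathcal U$ consists of the matrices routable on a given capacitated tree. Fréchette et al. [9] study multi-hub routing for capped hoses. To our knowledge, the best earlier guarantee for general patterns or invariant sets is the $O(\log|V|)$ bound from tree embeddings [6, 13].

Goyal, Olver and Shepherd [13] compare the main routing models. They show that fixed routings can be a logarithmic factor worse than traffic-dependent ones, even for hoses. Our constants therefore cannot hold against that stronger benchmark. The fractional solutions in Section 3 are solutions to their *buy-and-rent* problem.

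**1.2.2 Buy-at-Bulk and Rent-or-Buy.** Our algorithm calls the simultaneous buy-at-bulk algorithm of Goel and Post [11]. Routing through a median goes back at least to Wong [22]. Section 3 uses moat growing [1, 12] and the sampling argument of Gupta, Kumar and Roughgarden [17]. Our lower bound uses a variant of the diamond graphs of Imase and Waxman [18], with dimensions chosen much as cable types are selected in [15, 16].

**1.2.3 Symmetric Norms.** The peak ratio is a form of approximate majorization [10]. In dual terms, it measures how well an ordered norm approximates a given symmetric norm. A logarithmic factor always suffices for this [4, 20].

### 1.3 Organization.

Section 2 contains the definitions, and Section 3 the rounding theorem. Section 4 treats single patterns. Section 5 treats general invariant sets.

## 2. Preliminaries.

A set $X$ of $n$ terminals is partitioned into non-empty *roles* $X_1,\dots,X_q$. We write $n_a=|X_a|$, and $a(v)$ for the index of the role of $v$. A *placement* is a permutation of $X$ that maps each role to itself.

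A *traffic matrix* is a symmetric matrix $T\in\mathbb R_{\ge0}^{X\times X}$ with zero diagonal. A compact convex set $\mathcal U$ of traffic matrices, containing a non-zero one, is *anonymous* if it is closed under relabeling by placements. For a *pattern* $T\neq0$, let $\mathcal U_T$ be the convex hull of its relabelings.

A *network* is a connected undirected graph $G=(V,E)$ with weights $w:E\to\mathbb R_{\ge0}$ and a location in $V$ for each terminal. Locations may coincide. We write $w(u,v)$ for the shortest-path distance. For $c\in\mathbb R^E$, let $w\cdot c=\sum_e w(e)c(e)$ and $c(F)=\sum_{e\in F}c(e)$. We say that $c\geq0$ *connects* $v$ to $z$ if $c(\delta(Y))\ge1$ for every node set $Y$ containing $v$ but not $z$. Here $\delta(Y)$ is the set of edges leaving $Y$. Logarithms are binary.

A *cost function* is a concave non-decreasing $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\phi(0)=0$. It is subadditive, and $\phi(tx)\le t\phi(x)$ for $t\ge1$. Costs are *linear* if $\phi(x)=x$.

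> **Anonymous Virtual Private Network.** Given are a network, an anonymous set $\mathcal U$ and a cost function $\phi$. A *routing* assigns to each pair $\{u,v\}$ of terminals a random simple path between their locations. Let $f_{uv}(e)$ be the probability that this path contains $e$. The routing needs capacities
> $$x_e=\max_{T\in\mathcal U}\sum_{\{u,v\}}T_{uv}f_{uv}(e)$$
> and costs $\sum_e w(e)\phi(x_e)$. The minimum cost is denoted by $OPT$.
>
> **Pattern Virtual Private Network.** The case $\mathcal U=\mathcal U_T$.

With two roles and $T$ a maximum matching between them, we recover the capacities of the hose model with unit bounds.

A routing is *single-path* if its paths are deterministic. It is *uniform* if, in addition, the path of $\{u,v\}$ depends only on the roles and locations of $u$ and $v$. A *tree routing*, whose paths all lie in one tree, is uniform.

A *hub routing* is given by nodes $z_a$, trees $F_a$ containing $z_a$ and the locations of $X_a$, and $z_a$-$z_b$ paths $Q_{ab}$ for $a<b$. A pair $u\in X_a$, $v\in X_b$ follows $F_a$ to $z_a$, then $Q_{ab}$ if $a\ne b$, and then $F_b$. This walk is shortened to a simple path, in the same way for pairs with the same roles and locations. Hub routings are therefore uniform.

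The *degree* of $i$ in $T$ is $d_i=\sum_jT_{ij}$. Let $\rho^T_a(m)$ be the sum of the $m$ largest degrees in $X_a$, and let $\tau^T_{ab}$ be the total traffic between $X_a$ and $X_b$. Their maxima over $\mathcal U$ are $\rho_a(m)$ and $\tau_{ab}$. For $\mathcal U_T$ we have $\rho_a=\rho_a^T$, a concave function of $m$.

In a hub routing, let $m_{a,e}$ count the terminals of $X_a$ whose path to $z_a$ in $F_a$ contains $e$. Then $x_e$ is at most the *nominal capacity*
$$\bar x_e=\sum_a\rho_a(m_{a,e})+\sum_{a<b:\ e\in Q_{ab}}\tau_{ab}.\tag{1}$$
All our upper bounds hold for the *nominal cost* $\sum_ew(e)\phi(\bar x_e)$. For a pattern, this cost is easy to evaluate.

Let $\kappa_a$ be the least $\kappa\ge1$ for which some $T\in\mathcal U$ satisfies
$$\rho_a(m)\le\kappa\,\rho^T_a(m)\qquad\text{for all }m=1,\dots,n_a.$$
The *peak ratio* is $\kappa(\mathcal U)=\max_a\kappa_a$.

> **Single-Sink Buy-at-Bulk (SSBB).** Given are a set $D$ of terminals, a node $z$ and a cost function $\psi$. Choose a path from each $v\in D$ to $z$ so as to minimize $\sum_ew(e)\psi(m_e)$, where $m_e$ counts the paths through $e$.
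>
> **Single-Sink Rent-or-Buy.** The case $\psi(m)=\min\{m,M\}$. Its optimum is denoted by $ROB(D,z,M)$.

**Theorem 2.1** (Goel and Post [11]). *Given the network, $D$ and $z$, one can compute in deterministic polynomial time a single tree whose SSBB cost is at most $\gamma=56$ times the optimum for every cost function $\psi$.*

We also use Egerváry's weighted form of Kőnig's theorem (see [21]). *In a bipartite graph with non-negative edge weights $g_{iv}$, the maximum weight of a matching equals the minimum of $\sum_i\alpha_i+\sum_v\beta_v$ over all $\alpha,\beta\ge0$ with $\alpha_i+\beta_v\ge g_{iv}$ on every edge.*

## 3. Rent-or-Buy with Shared Rent.

Fix a set $D$ of terminals, a node $z$, and a vector $\beta_v\in\mathbb R^E_{\ge0}$ of rented capacity for each $v\in D$. In Section 4 we will have, for a range of values $\theta>0$, a vector $c$ such that $c+\beta_v/\theta$ connects each $v$ to $z$. We will then integrate the rent-or-buy costs over $\theta$.

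The obvious charge to $v$ is $(w\cdot\beta_v)/\theta$, whose integral diverges. We define a charge that also takes into account how far from $v$ the capacity lies.

Throughout this section, $K$ ranges over $\{1,2,4,\dots\}$ and $r$ over $\{2^j:j\in\mathbb Z\}$. Let $E_v(K,r)$ be the set of edges with one endpoint at distance less than $8Kr$ from $v$ and the other at distance more than $r$ from $v$. Put
$$s_v(K,r)=\sum_{e\in E_v(K,r)}\beta_v(e)\min\{w(e),r\}.$$
Call $(K,r)$ *heavy* for $v$ and $\theta$ if $s_v(K,r)>\theta r/(28\sqrt K)$, and *light* otherwise. The charge is
$$\lambda_v(\theta)=\sum_{(K,r)\text{ heavy}}\frac rK .$$

**Lemma 3.1.** $\int_0^\infty\lambda_v(\theta)\,d\theta\le900\,(w\cdot\beta_v)$.

*Proof.* Fix $K$ and an edge $e$, and let $\eta$ be the distance from $v$ to the nearer endpoint of $e$. We sum $\min\{w(e),r\}$ over all $r$ with $e\in E_v(K,r)$.

The values $r\le2w(e)$ contribute at most $3w(e)$. Any other such $r$ satisfies $\eta<8Kr$ and $\eta>r-w(e)>r/2$. It thus lies in the interval $(\eta/(8K),2\eta)$, which contains at most $4+\log K$ powers of two. Hence
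$$\sum_rs_v(K,r)\le(7+\log K)\,(w\cdot\beta_v).$$

A pair $(K,r)$ is heavy exactly when $\theta<28\sqrt K\,s_v(K,r)/r$. Therefore
$$\int_0^\infty\lambda_v(\theta)\,d\theta=28\sum_{K,r}\frac{s_v(K,r)}{\sqrt K}\le28\,(w\cdot\beta_v)\sum_{l\ge0}\frac{7+l}{2^{l/2}}.$$
The last sum equals $18+10\sqrt2$, and $28(18+10\sqrt2)<900$. □

For $W\subseteq D$, let $mst(W)$ be the weight of a minimum spanning tree on $W\cup\{z\}$ in the shortest-path metric.

**Lemma 3.2.** *Let $\theta>0$ and $c\in\mathbb R^E_{\ge0}$ be such that $c+\beta_v/\theta$ connects $v$ to $z$ for every $v\in D$. Then every $W\subseteq D$ satisfies*
$$mst(W)\le4\,(w\cdot c)+4\sum_{v\in W}\lambda_v(\theta).$$

*Proof.* At time $t>0$, join two elements of $W\cup\{z\}$ if their distance is at most $2t$. A component is *active* if it does not contain $z$. Let $\mu$ be the integral over $t$ of the number of active components. By Kruskal's algorithm, $mst(W)=2\mu$.

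For a component $A$, let $Y_t(A)$ be the set of nodes within distance $t$ of $A$. At each time these sets are disjoint. We first check that, for every edge $e$,
$$\int_0^\infty\big|\{A\text{ active}:e\in\delta(Y_t(A))\}\big|\,dt\le w(e).\tag{2}$$
Let $\eta\le\eta'$ be the distances of the endpoints of $e$ from $W\cup\{z\}$. The integrand is $0$ before time $\eta$, at most $1$ before time $\eta'$, and always at most $2$. From time $(\eta+w(e)+\eta')/2$ on, both endpoints lie in the same set and the integrand is $0$. Adding up gives (2).

Suppose that $v$ lies in an active component $A_v(t)$, and write $C_v(t)=\delta(Y_t(A_v(t)))$. This cut separates $v$ from $z$, so
$$1\le c(C_v(t))+\min\{1,\beta_v(C_v(t))/\theta\}.$$
Average over the members of each active component, sum over the components, and integrate. By (2),
$$\mu\le w\cdot c+\sum_{v\in W}\int_{t:\ A_v(t)\text{ active}}\frac{\min\{1,\beta_v(C_v(t))/\theta\}}{|A_v(t)|}\,dt.\tag{3}$$

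We split the integral for $v$ into parts indexed by $(K,r)$, according to $K\le|A_v(t)|<2K$ and $r\le t<2r$. In such a part, every node of $Y_t(A_v(t))$ is within distance $(2|A_v(t)|-1)t<8Kr$ of $v$. Every other node is at distance more than $t\ge r$ from $v$. Hence $C_v(t)\subseteq E_v(K,r)$.

By (2), an edge $e$ belongs to $C_v(t)$ for a total time of at most $\min\{w(e),r\}$ within this part. The part therefore contributes at most
$$\frac1K\min\{r,\ s_v(K,r)/\theta\}.$$
In particular, the heavy parts contribute at most $\lambda_v(\theta)$ in total.

A light part contributes at most $r/(28K^{3/2})$. The times at which $A_v(t)$ is active and has size less than $2K$ form an initial interval, of length $t_v(K)$ say. A non-empty part has $r\le t_v(K)$, and these values of $r$ sum to at most $2t_v(K)$. Moreover, $\sum_{v\in W}t_v(K)\le2K\mu$ by the definition of $\mu$. So the light parts of all terminals contribute at most
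$$\sum_K\frac{4K\mu}{28K^{3/2}}=\frac{2+\sqrt2}{7}\,\mu\le\frac\mu2 .$$
Now (3) gives $\mu\le2\,(w\cdot c)+2\sum_{v\in W}\lambda_v(\theta)$. □

**Theorem 3.1** (Shared Rent). *Under the hypothesis of Lemma 3.2, every $M\ge1$ satisfies*
$$ROB(D,z,M)\le8M\,(w\cdot c)+8\sum_{v\in D}\lambda_v(\theta).$$
*The functions $\lambda_v$ do not depend on $c$ or $M$, and $\int_0^\infty\lambda_v(\theta)\,d\theta\le900\,(w\cdot\beta_v)$.*

*Proof.* We sample as in [17]. Put each $v\in D$ into $W$ independently with probability $1/M$. Route each terminal to the nearest element of $W\cup\{z\}$, and from there along the minimum spanning tree. Let $\ell_v$ be the distance from $v$ to $(W\setminus\{v\})\cup\{z\}$. This solution costs at most $M\cdot mst(W)+\sum_{v\in D}\ell_v$.

Rooting the spanning tree at $z$ shows that $\sum_{v\in W}\ell_v\le mst(W)$. Since $\ell_v$ is independent of the event $v\in W$,
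$$\sum_{v\in D}\mathbb E[\ell_v]=M\cdot\mathbb E\Big[\sum_{v\in W}\ell_v\Big]\le M\cdot\mathbb E[mst(W)].$$
Thus $ROB(D,z,M)\le2M\cdot\mathbb E[mst(W)]$, and Lemmas 3.1 and 3.2 complete the proof. □

## 4. Pattern Virtual Private Network.

The following algorithm reads neither the uncertainty set nor the cost function.

> **Algorithm 1.** Hub routing.
>
> (i) For each role $a$, choose a node $z_a$ minimizing $\sum_{v\in X_a}w(v,z_a)$.
>
> (ii) Let $F_a$ be the tree of Theorem 2.1 for the terminals $X_a$ and the sink $z_a$.
>
> (iii) For $a<b$, let $Q_{ab}$ be a shortest $z_a$-$z_b$ path.

In this section $\mathcal U=\mathcal U_T$. We call the indices of $T$ *tasks*, so that a placement $\pi$ puts task $i$ on terminal $\pi(i)$.

### 4.1 The Linear Case.

Let $f$ be an optimal routing, with capacities $x$, so that $OPT=w\cdot x$. Set $f_{vv}=0$. For a task $i$ and a terminal $v$ of the same role, define $g_{iv}\in\mathbb R^E_{\ge0}$ by
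$$g_{iv}=\sum_j\frac{T_{ij}}{n_{a(j)}}\sum_{u\in X_{a(j)}}f_{vu}.$$
This is the load of task $i$ when it sits at $v$ and each of its partners is spread evenly over its role. The next lemma takes the place of the vertex covers in [15].

**Lemma 4.1.** *There are vectors $\alpha_i,\beta_v\in\mathbb R^E_{\ge0}$ such that $\alpha_i+\beta_v\ge g_{iv}$ whenever $a(i)=a(v)$, and $\sum_i\alpha_i+\sum_v\beta_v\le8x$.*

*Proof.* Fix an edge $e$. Every matching of tasks to terminals of their own roles extends to a placement. By Egerváry's theorem, it suffices to show that $\sum_ig_{i\pi(i)}(e)\le8x_e$ for every placement $\pi$.

Let $I$ contain each task independently with probability $1/2$. Let $\pi'$ be uniformly random among the placements that agree with $\pi$ on $I$. Since the routing supports $\pi'$,
$$x_e\ge\sum_{i\in I,\ j\notin I}T_{ij}\,f_{\pi(i)\pi'(j)}(e).$$
Fix tasks $i\ne j$ and a terminal $u\in X_{a(j)}$ with $u\ne\pi(i)$. With probability at least $1/8$ we have $i\in I$, $j\notin I$ and $\pi^{-1}(u)\notin I$. Given any such $I$, we have $\pi'(j)=u$ with probability at least $1/n_{a(j)}$. The terminal $u=\pi(i)$ contributes nothing to $g_{i\pi(i)}$. Taking expectations therefore gives $x_e\ge\frac18\sum_ig_{i\pi(i)}(e)$. □

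Next we extend these flows to the hubs. Let $p_{ua}\in\{0,1\}^E$ be the incidence vector of a shortest path from $u$ to $z_a$, and put
$$h_i=\sum_j\frac{T_{ij}}{n_{a(j)}}\sum_{u\in X_{a(j)}}p_{u\,a(i)}.$$

**Lemma 4.2.** $\sum_iw\cdot h_i\le4\,OPT$ *and* $\sum_{a<b}\tau_{ab}\,w(z_a,z_b)\le3\,OPT$.

*Proof.* Let $\Delta_{ab}$ be the average of $w(v,u)$ over $X_a\times X_b$. Under a uniformly random placement, the expected distance between two distinct tasks $i,j$ is at least $\Delta_{a(i)a(j)}$. Hence
$$\sum_{\{i,j\}}T_{ij}\,\Delta_{a(i)a(j)}\le OPT.\tag{4}$$

By Step (i), the average distance from $X_a$ to $z_a$ is at most the average distance from $X_a$ to any terminal $u$. It is thus at most $\Delta_{ab}$, for every $b$. By the triangle inequality, the average distance from $X_b$ to $z_a$ is at most $2\Delta_{ab}$, and $w(z_a,z_b)\le3\Delta_{ab}$. Both bounds now follow from (4), since each pair $\{i,j\}$ occurs twice in $\sum_ih_i$. □

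**Lemma 4.3.** *For every role $a$,*
$$\sum_ew(e)\rho_a(m_{a,e})\le8\gamma\Big(\sum_{i\in X_a}w\cdot(\alpha_i+h_i)+900\sum_{v\in X_a}w\cdot\beta_v\Big).$$

*Proof.* Let $i,v\in X_a$ with $d_i>0$, and let $Y$ be a node set containing $v$ but not $z_a$. For a terminal $u$ outside $Y$ we have $f_{vu}(\delta(Y))\ge1$. For $u$ inside $Y$ we have $p_{ua}(\delta(Y))\ge1$. So $(g_{iv}+h_i)(\delta(Y))\ge d_i$. By Lemma 4.1, the vector $(\alpha_i+h_i+\beta_v)/d_i$ connects $v$ to $z_a$.

For $0<\theta<\max_{i\in X_a}d_i$, define
$$I_\theta=\{i\in X_a:d_i>\theta\},\qquad M_\theta=|I_\theta|,\qquad c_\theta=\frac1{M_\theta}\sum_{i\in I_\theta}\frac{\alpha_i+h_i}{d_i}.$$
Averaging over $i\in I_\theta$ shows that $c_\theta+\beta_v/\theta$ connects each $v\in X_a$ to $z_a$. Theorems 2.1 and 3.1 then give
$$\sum_ew(e)\min\{m_{a,e},M_\theta\}\le8\gamma\Big(\sum_{i\in I_\theta}\frac{w\cdot(\alpha_i+h_i)}{d_i}+\sum_{v\in X_a}\lambda_v(\theta)\Big).$$

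We integrate over $\theta$. On the left, $\int\min\{m,M_\theta\}\,d\theta=\rho_a(m)$. On the right, task $i$ appears for an interval of length $d_i$, and Lemma 3.1 bounds the last sum. □

**Theorem 4.1.** *For linear costs, any number of roles and every pattern, the routing of Algorithm 1 has nominal cost at most $C\cdot OPT$, where $C=3.3\cdot10^6$.*

*Proof.* By (1) and Lemmas 4.1–4.3, the nominal cost is at most $\big(8\gamma(4+900\cdot8)+3\big)\,OPT$. □

### 4.2 The Concave Case.

We linearize the objective function at an optimal solution. The concave case of symmetric VPN is also deduced from the linear one in [8].

**Theorem 4.2.** *For any number of roles, every pattern and every cost function, some hub routing has nominal cost at most $(C+1)\,OPT$.*

*Proof.* Let $x$ be the capacities of an optimal routing. Put $w'(e)=w(e)\phi(x_e)/x_e$ if $x_e>0$, and give the other edges a very large weight. Then $w'\cdot x=OPT$. Theorem 4.1, applied with the weights $w'$, yields a hub routing with $w'\cdot\bar x\le C\cdot OPT$.

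A positive nominal capacity is at least the smallest positive entry of $T$. So, if the large weight is large enough, $\bar x_e=0$ whenever $x_e=0$. On the remaining edges, $\phi(\bar x_e)\le\phi(x_e)+\bar x_e\phi(x_e)/x_e$. Summing with weights $w$ bounds the nominal cost by $OPT+w'\cdot\bar x$. □

**Theorem 4.3.** *For every pattern and every cost function, the routing of Algorithm 1 has nominal cost $O(q^2)\cdot OPT$.*

*Proof.* Take the routing of Theorem 4.2, with hubs $z'_a$, trees $F'_a$ and nominal cost $A$. Fix a role $a$. Extend $\rho_a$ by linear interpolation, keeping it constant beyond $n_a$. Then $\psi=\phi\circ\rho_a$ is a cost function, and $F'_a$ has SSBB cost at most $A$ for $\psi$.

Since $\psi(m)\ge m\psi(n_a)/n_a$ for $m\le n_a$, Step (i) gives
$$\psi(n_a)\,w(z_a,z'_a)\le\psi(n_a)\,\frac2{n_a}\sum_{v\in X_a}w(v,z'_a)\le2A.\tag{5}$$
Extending $F'_a$ by a shortest path to $z_a$ shows that the SSBB optimum for the sink $z_a$ is at most $3A$. So $F_a$ costs at most $3\gamma A$.

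For $a<b$ we have $\phi(\tau_{ab})\,w(z'_a,z'_b)\le A$ and $\tau_{ab}\le\min\{\rho_a(n_a),\rho_b(n_b)\}$. Together with (5), this gives $\phi(\tau_{ab})\,w(z_a,z_b)\le5A$. By (1) and subadditivity, the nominal cost is at most $\big(3\gamma q+5\binom q2\big)A$. □

## 5. Anonymous Virtual Private Network.

From now on, $\mathcal U$ is an arbitrary anonymous set.

### 5.1 The Upper Bound.

**Lemma 5.1.** *For every cost function, the routing of Algorithm 1 has nominal cost $O(q^4\kappa(\mathcal U))\cdot OPT$.*

*Proof.* Take a matrix witnessing $\kappa_a$ for each $a$, and a matrix attaining $\tau_{ab}$ for each $a<b$. Let $T\in\mathcal U$ be the average of these at most $q^2$ non-negative matrices. Then $\rho_a\le q^2\kappa(\mathcal U)\rho^T_a$ and $\tau_{ab}\le q^2\tau^T_{ab}$.

So the nominal cost for $\mathcal U$ is at most $q^2\kappa(\mathcal U)$ times the nominal cost for $\mathcal U_T$. Since $\mathcal U_T\subseteq\mathcal U$, the optimum for $\mathcal U_T$ is at most $OPT$. Now apply Theorem 4.3. □

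### 5.2 The Lower Bound.

We first find a vector certifying that the peak ratio is large. We then build a network in which the flow through every edge is bounded in terms of that vector.

Fix a role $a$ with $\kappa_a>1$. Then $N:=n_a\ge2$ and $\rho_a(1)>0$. Identify $X_a$ with $\{1,\dots,N\}$. For $y\in\mathbb R^N_{\ge0}$, let $\|y\|$ be the maximum of $\sum_{v\in X_a}d_vy_v$ over the degree vectors of matrices in $\mathcal U$.

Given $\xi_1\ge\dots\ge\xi_N\ge\xi_{N+1}=0$ and a function $\psi$ on $\{1,\dots,N\}$, write
$$\Lambda(\psi)=\sum_{j=1}^N(\xi_j-\xi_{j+1})\psi(j),\qquad\Xi(M)=\xi_1+\dots+\xi_M=\Lambda(\min\{\cdot,M\}).$$

**Lemma 5.2.** *There is such a vector $\xi$ with $\xi_1=1$ and $\Lambda(\rho_a)=\kappa_a\|\xi\|$.*

*Proof.* Let $\mathcal D$ be the set of non-increasing degree vectors on $X_a$ that occur in $\mathcal U$. It is compact and convex. By anonymity, it contains the sorted version of every degree vector. The minimax theorem gives a probability vector $p$ with
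$$\frac1{\kappa_a}=\max_{d\in\mathcal D}\min_j\frac{d_1+\dots+d_j}{\rho_a(j)}=\max_{d\in\mathcal D}\sum_jp_j\frac{d_1+\dots+d_j}{\rho_a(j)}.$$
For $\xi_i=\sum_{j\ge i}p_j/\rho_a(j)$, the right-hand side equals $\|\xi\|$, and $\Lambda(\rho_a)=1$. It remains to rescale $\xi$. □

**Lemma 5.3.** *Let $N\ge2$ and $1=\xi_1\ge\dots\ge\xi_N\ge0$. There is a weighted series-parallel graph with a root $o$ and a non-empty set $D$ of at most $N/2$ other nodes, such that $w(E)=|D|$ and the following hold.*

*(a) There is a set of lanes, each consisting of one path from every $v\in D$ to $o$. The number of lanes is a power of two and at most $N$. Let $y_v(e)$ be the fraction of lanes in which the path of $v$ contains $e$. For every $e$ and $M\in\{1,\dots,N\}$, any $M$ or fewer entries of $y(e)$ sum to at most $4\,\Xi(M)$.*

*(b) Every $M\in\{1,\dots,N\}$ satisfies $ROB(D,o,M)\ge|D|\,\Xi(M)/32$.*

*Proof.* **The dimensions.** Call a pair $(L,k)$ of numbers in $\{1,2,4,\dots\}$ *admissible* if $Lk\le N/2$ and $\Xi(Lk)\ge L$. The pair $(1,1)$ is admissible. Discard $(L,k)$ if another admissible pair has $L'\ge L$ and $k'\le k$. The remaining pairs can be ordered so that $L_1<\dots<L_h$ and $1=k_1<\dots<k_h$. We claim that
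$$\Xi(M)/8\le\max_i\min\{L_i,M/k_i\}\le\Xi(M)\qquad(M=1,\dots,N).\tag{6}$$

The upper bound holds because $\Xi(M)$ is non-decreasing and $\Xi(M)/M$ is non-increasing. For the lower bound, it suffices to find one suitable admissible pair. If $\Xi(M)<4$, take $(1,1)$. Otherwise let $L$ be the largest power of two that is at most $\Xi(M)/4$, and let $k$ be the smallest that is at least $M/\Xi(M)$. Then $Lk\le M/2$ and $\Xi(Lk)\ge Lk\,\Xi(M)/M\ge L$, so the pair is admissible. It has $\min\{L,M/k\}\ge\Xi(M)/8$.

**The graph.** A *cell* $B_0$ is a path of two edges of weight $1/2$, whose middle node belongs to $D$. Put $L_0=1$. The *chain* $C_i$ consists of $L_i/L_{i-1}$ copies of $B_{i-1}$ in series. For $1\le i<h$, the *block* $B_i$ consists of $k_{i+1}/k_i$ copies of $C_i$ in parallel.

Thus $C_i$ has length $L_i$ and $L_ik_i$ cells. It has $k_i$ nodes of $D$ at each of the positions $\frac12,\frac32,\dots,L_i-\frac12$. Let $G=C_h$, with $o$ its right end. Then $w(E)=|D|=L_hk_h\le N/2$.

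**Proof of (a).** A lane picks, for each $1\le i<h$, one of the chains of $B_i$. There are $k_h$ lanes. The path of $v$ moves to the right, and takes the picked chain whenever it enters a copy of $B_i$. A path that crosses a copy of $B_{i-1}$ from end to end uses each of its cells in a $1/k_i$ fraction of the lanes.

Suppose that the smallest chain containing both $v$ and $e$ is a copy of $C_i$. Then $y_v(e)\le1/k_i$. This is clear for $i=1$. For $i>1$, if $v$ and $e$ lie in the same copy of $B_{i-1}$, they lie in parallel chains and $y_v(e)=0$. Otherwise the path of $v$ crosses the copy of $B_{i-1}$ containing $e$ entirely or not at all.

It follows that any $M$ or fewer entries of $y(e)$ sum to at most $\sum_i\min\{L_i,M/k_i\}$. The terms with $L_ik_i\le M$ at least double from one index to the next, and the other terms at least halve. So the sum is at most four times its largest term, and (6) applies.

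**Proof of (b).** Consider any paths from $D$ to $o$, with loads $m_e$, and a copy $H$ of $C_i$. For $0<t<L_i/2$, let $D_t$ be the set of nodes of $D$ in $H$ with position in $(t,L_i-t)$. For all but finitely many $t$, each of their paths uses an edge of $H$ that spans position $t$ or $L_i-t$. An edge $e$ spans one of these positions for a set of values $t$ of measure $w(e)$. Hence
$$\sum_{e\in H}w(e)\min\{m_e,M\}\ge\int_0^{L_i/2}\min\{|D_t|,M\}\,dt\ge\min\Big\{1,\frac M{L_ik_i}\Big\}\int_0^{L_i/2}|D_t|\,dt .$$
The last integral is at least $k_iL_i^2/4$. Summing over the $|D|/(L_ik_i)$ edge-disjoint copies of $C_i$ gives a cost of at least $|D|\min\{L_i,M/k_i\}/4$. Choose the best $i$ and use (6). □

**Lemma 5.4.** *If $\kappa_a>1$, there is a series-parallel network on which, with linear costs, every uniform routing costs at least $\kappa_a/(2048q)$ times $OPT$.*

*Proof.* Apply Lemma 5.3 to the vector of Lemma 5.2. Locate one terminal of $X_a$ at each node of $D$, and all other terminals at $o$. Put $y_v(e)=0$ for the terminals at $o$.

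Route each pair inside the union of its two paths in a random lane. Then $f_{uv}(e)\le y_u(e)+y_v(e)$, so $x_e\le\|y(e)\|$. By Lemma 5.3(a) and summation by parts, $\|y(e)\|\le4\|\xi\|$. Hence
$$OPT\le4|D|\,\|\xi\|.\tag{7}$$

Now consider a uniform routing, with capacities $x'$. For a role $b$, let $\rho_{ab}(m)$ be the maximum of $\sum_{i\in I}\sum_{j\in X_b}T_{ij}$ over $T\in\mathcal U$ and $I\subseteq X_a$ with $|I|=m$. Since $\rho_a\le\sum_b\rho_{ab}$, we can fix $b$ with
$$\Lambda(\rho_{ab})\ge\Lambda(\rho_a)/q=\kappa_a\|\xi\|/q.$$
Let $O$ be the set of terminals of $X_b$ located at $o$. It contains at least half of $X_b$. By uniformity, each $v\in D$ uses one path to all of $O$. Let $D_e$ be the set of $v\in D$ for which this path contains $e$, and let $m_e=|D_e|$.

We claim that $x'_e\ge\rho_{ab}(m_e)/8$. Take $T$ and $I$ attaining $\rho_{ab}(m_e)$. Let $I'$ contain each task of $I$ independently with probability $1/2$. Place $I'$ in $D_e$, and complete the placement uniformly at random. For $i\in I$ and $j\in X_b\setminus\{i\}$, consider the event that $i\in I'$, $j\notin I'$ and $j$ lands in $O$. It has probability at least $1/8$, and it sends $T_{ij}$ through $e$. The events for $(i,j)$ and $(j,i)$ are disjoint, so the claim follows by taking expectations.

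As a maximum of concave non-decreasing functions vanishing at $0$, the function $\rho_{ab}$ is non-decreasing and $\rho_{ab}(m)/m$ is non-increasing. Put $\psi(0)=0$ and
$$\psi(m)=\min_{1\le j\le N}(1+m/j)\,\rho_{ab}(j)\qquad(1\le m\le N).$$
Then $\rho_{ab}\le\psi\le2\rho_{ab}$. Also, $\psi$ is concave and non-decreasing, so it is a non-negative combination of the functions $\min\{\cdot,M\}$ with $M\le N$. By Lemma 5.3(b) and the linearity of $\Lambda$,
$$w\cdot x'\ge\frac1{16}\sum_ew(e)\psi(m_e)\ge\frac{|D|\,\Lambda(\psi)}{512}\ge\frac{\kappa_a|D|\,\|\xi\|}{512\,q}.\tag{8}$$
Comparing (7) and (8) proves the lemma. □

The lower bound is trivial when $\kappa(\mathcal U)=1$. Lemmas 5.1 and 5.4 therefore give the classification.

**Theorem 5.1.** *For every anonymous set $\mathcal U$ with $q$ roles, the hub gap is at least $\kappa(\mathcal U)/(2048q)$ and at most $O(q^4\kappa(\mathcal U))$. Algorithm 1 attains the upper bound for all cost functions simultaneously. The lower bound holds with linear costs on a series-parallel network, and applies to tree routings as well.*

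### 5.3 Senders and Receivers.

We end with three examples. Each has two roles $S$ and $R$ with $|S|\le|R|$, and all traffic runs between them.

**Corollary 5.1.** *Let $\mathcal U$ be defined by four upper bounds: one on the degree of each sender, one on the degree of each receiver, one on the traffic of each pair, and one on the total traffic. Then Algorithm 1 is an $O(1)$-approximation for every cost function.*

*Proof.* The degree vectors of $R$ are the feasible vectors of inflows at the sinks of a single-source flow network. They therefore form a polymatroid, and a greedy vertex attains the rank of every prefix of $R$ (see [21]). By symmetry, the rank of an $m$-set is $\rho_R(m)$. Hence $\kappa_R=1$, and likewise $\kappa_S=1$. □

**Corollary 5.2.** *The set $\mathcal U=\{T\ge0:\sum_{s\in S,r\in R}T_{sr}^2\le1\}$ has hub gap $\Theta(\sqrt{\log n})$.*

*Proof.* Up to scaling, the degree vectors of $R$ form the non-negative part of the Euclidean unit ball, so $\rho_R(m)=\sqrt m$. Put $d^*_j=\sqrt j-\sqrt{j-1}$. By weak majorization, a non-increasing non-negative vector whose prefix sums are at least those of $d^*$ has Euclidean norm at least $\|d^*\|_2$. Hence $\kappa_R=\|d^*\|_2=\Theta(\sqrt{\log n})$. The same formula gives $\kappa_S\le\kappa_R$. □

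If $\mathcal U$ is the convex hull of the relabelings of $p$ patterns, their average shows that $\kappa(\mathcal U)\le p$. The resulting loss of $O(p)$ can occur even against single-path routings, which are the routings considered in [15].

**Corollary 5.3.** *For every $p\geq 1$, there are a set $\mathcal U$ generated by $p$ patterns, with $|S|=|R|=4^p$, and a series-parallel network with the following property. With linear costs, every hub routing and every tree routing costs $\Omega(p)=\Omega(\log n)$ times as much as the best single-path routing.*

*Proof.* We may assume $p>4$. In pattern $i\in\{0,\dots,p-1\}$, exactly $4^i$ receivers have traffic. Each of them has degree $2^{-i}$, spread evenly over all senders.

For $\xi_j=j^{-1/2}$ we have $\|\xi\|\le2$. Since $\rho_R(4^i)\ge2^i$,
$$\Lambda(\rho_R)\ge\sum_{i=0}^{p-1}\big(\xi_{4^i}-\xi_{4^{i+1}}\big)2^i=p/2 .$$
If $T$ witnesses $\kappa_R$, then $\Lambda(\rho_R)\le\kappa_R\Lambda(\rho^T_R)\le\kappa_R\|\xi\|$. Hence $\kappa_R\ge p/4$.

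Take the network of Lemma 5.4 for the role $R$. The number of lanes divides $|S|$. Assign the senders evenly to the lanes, and let each sender use the paths of its own lane. Every matrix in $\mathcal U$ has $T_{sr}=d_r/|S|$, so this single-path routing needs capacity at most $\|y(e)\|$ on $e$. Its cost is thus at most the right-hand side of (7), while every hub routing and every tree routing satisfies (8). □

## References

[1] A. Agrawal, P. Klein, and R. Ravi, *When trees collide: an approximation algorithm for the generalized Steiner problem on networks*, SIAM Journal on Computing **24** (1995), 440–456.

[2] M. Andrews, *Hardness of buy-at-bulk network design*, FOCS, 2004, pp. 115–124.

[3] W. Ben-Ameur and H. Kerivin, *New economical virtual private networks*, Communications of the ACM **46** (2003), no. 6, 69–73.

[4] D. Chakrabarty and C. Swamy, *Approximation algorithms for minimum norm and ordered optimization problems*, STOC, 2019.

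[5] N. G. Duffield, P. Goyal, A. Greenberg, P. Mishra, K. K. Ramakrishnan, and J. E. van der Merwe, *A flexible model for resource management in virtual private networks*, SIGCOMM, 1999, pp. 95–108.

[6] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, Journal of Computer and System Sciences **69** (2004), 485–497.

[7] J. Fingerhut, S. Suri, and J. Turner, *Designing least-cost nonblocking broadband networks*, Journal of Algorithms **24** (1997), 287–309.

[8] S. Fiorini, G. Oriolo, L. Sanità, and D. O. Theis, *The VPN problem with concave costs*, SIAM Journal on Discrete Mathematics **24** (2010), 1080–1090.

[9] A. Fréchette, F. B. Shepherd, M. K. Thottan, and P. J. Winzer, *Shortest path versus multi-hub routing in networks with uncertain demand*, arXiv:1302.7028, 2013.

[10] A. Goel and A. Meyerson, *Simultaneous optimization via approximate majorization for concave profits or convex costs*, Algorithmica **44** (2006), 301–323.

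[11] A. Goel and I. Post, *One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk*, Theory of Computing **8** (2012), 351–368. See Theorem 4.4 of arXiv:1004.2291.

[12] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM Journal on Computing **24** (1995), 296–317.

[13] N. Goyal, N. Olver, and F. B. Shepherd, *Dynamic vs. oblivious routing in network design*, Algorithmica **61** (2011); arXiv:1309.4140.

[14] N. Goyal, N. Olver, and F. B. Shepherd, *The VPN conjecture is true*, STOC, 2008, pp. 443–450.

[15] F. Grandoni, T. Rothvoß, and L. Sanità, *From uncertainty to non-linearity: solving virtual private network via single-sink buy-at-bulk*, Mathematics of Operations Research **36** (2011), 185–204.

[16] S. Guha, A. Meyerson, and K. Munagala, *A constant factor approximation for the single sink edge installation problem*, SIAM Journal on Computing **38** (2009), 2426–2442.

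[17] A. Gupta, A. Kumar, and T. Roughgarden, *Simpler and better approximation algorithms for network design*, STOC, 2003, pp. 365–372.

[18] M. Imase and B. M. Waxman, *Dynamic Steiner tree problem*, SIAM Journal on Discrete Mathematics **4** (1991), 369–384.

[19] N. Olver and F. B. Shepherd, *Approximability of robust network design*, SODA, 2010, pp. 1097–1105.

[20] K. Patton, M. Russo, and S. Singla, *Submodular norms with applications to online facility location and stochastic probing*, arXiv:2310.04548, 2023.

[21] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[22] R. T. Wong, *Worst-case analysis of network design problem heuristics*, SIAM Journal on Algebraic and Discrete Methods **1** (1980), 51–63.
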